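# A Zero–One Law in Incentive Design for Adaptive Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal with a per-period budget wants an adaptive agent to select a target action often, but does not know how the agent's values change with experience. If the agent always selects its best action, then paying only for the target is known to be optimal. We determine what happens when the agent chooses at random. With three or more actions, and under three mild conditions on the choice rule, there are only two possibilities. If the rule is logit (softmax), then paying only for the target matches a principal who knows the entire update process. Under every other rule, there is a family of instances on which an informed principal obtains nearly the largest share of selections that the rule permits, and every uninformed principal obtains, on average, nearly the smallest. The extra budget that compensates for ignorance equals, up to absolute constant factors, the distance of the rule from logit. Finally, under every smooth positive rule other than logit, a permanent subsidy can move the target from nearly its largest share to nearly its smallest.

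**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Principal-agent problem, online algorithms, stochastic choice, logit

## 1. INTRODUCTION

The usual way to encourage a behavior is to pay for it. A city discounts bus fares, an insurer rewards visits to the gym, and a shop issues coupons for its own brand. The people who respond to these payments also change with experience. A commuter learns a route, tires of it, or makes a habit of it. The party that pays rarely knows how this process works, and so would like to know whether it matters. Could a better informed principal do more with the same budget, perhaps by paying for a competing action? Could the subsidy itself do harm?

Chen, Kung, Parkes, Procaccia, and Zhang [3] studied the first question for an agent whose value for an action changes arbitrarily each time that action is selected. They showed that if the agent maximizes value plus incentive, then a principal with a per-period budget should always offer the whole budget on the target. This policy, called OPT for 'only provide to target,' cannot be improved even with full knowledge of the agent. They closed by raising the question of other selection rules, and gave an example in which OPT is suboptimal for an ε-greedy agent.

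Standard models of consumers, and many learning algorithms, choose at random. The example leaves open whether the theorem survives for any such agent, whether another uninformed policy can replace OPT, and how much is lost if none can. We answer all three questions.

**Our results.** We consider every choice rule that depends only on differences in value, treats the actions as substitutes, and responds to large differences. This class includes exact maximization, logit, probit, and ε-greedy choice.

Our main result is a zero–one law. For logit agents, at any temperature, OPT stochastically dominates every informed policy (Theorem 1). Exact maximization is the case of zero temperature. For every other rule and every positive budget, no uninformed policy has a better competitive ratio than paying nothing (Theorem 2). The ratio is unbounded for probit. For ε-greedy choice among $n$ actions it is exactly $n/\epsilon-n+1$.

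The law becomes gradual when losses are measured in money. If the rule is at distance $d$ from logit, in a sense defined below, then the extra budget that an uninformed principal needs in order to match an informed one lies between $d/4$ and $2d$ (Theorem 3).

We then ask only that OPT be no worse than paying nothing. Among smooth positive rules, even this requirement forces logit, and for every other such rule it fails by the largest possible amount (Theorem 4). Logit is thus characterized by a dynamic law of demand: a permanent discount on an action never reduces its use.

**Related work.** The closest work is [3], whose model and policy we adopt. A later literature on principal-agent bandits seeks low regret when the agent's values are fixed [14] or are estimated from stationary rewards [5, 9]. Liu and Ratliff [9] allow the agent to explore with vanishing probability. Zhou et al. [17] give regret and payment bounds for users whose preferences follow a nonlinear Pólya urn. These guarantees rely on a model of how values evolve, whereas we allow arbitrary updates and vary the choice rule.

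Logit has classical characterizations through the independence of irrelevant alternatives and through the distribution of utility shocks [10, 11, 16]. Sandomirskiy et al. [13] characterize its mixtures by consistency across unrelated decisions. Our characterizations concern what a principal can achieve over time. Dragone and Vanin [6] show that short-run and long-run price responses can have opposite signs in dynamic consumer problems. Our agents are myopic, and we identify the choice rules for which a reversal is possible.

Several of our tools are borrowed. The clocks in Section 3 are Rubin's embedding of urn processes [4, 12]. Lock-in through increasing returns goes back to Arthur [1]. We use Hyers' stability theorem [7], following a line of argument that Chambers and Echenique [2] apply to other approximate axioms of choice. The proof of Lemma 5 begins with the standard argument that a restricted holonomy group is a Lie group [8, 15].

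## 2. THE BASIC MODEL

The agent has $n\ge3$ actions.[^1] One of them, $g$, is the target, and the others are *rivals*. Action $i$ has value $v_i^k$ after it has been selected $k$ times. We write $X_i(t)$ for the number of selections of $i$ in the first $t$ periods, and $e_i$ for the $i$th unit vector.

In period $t$, a principal with budget $B$ offers incentives $\Delta(t)\in[0,B]^n$, and pays only the incentive on the selected action. The *total value* of $i$ is $y_i=v_i^{X_i(t-1)}+\Delta_i(t)$. The agent selects $i$ with probability $p_i(y)$.

**Definition 1.** *A choice rule is a measurable map $p$ from $\mathbb R^n$ to probability vectors with the following properties.*

- *Neutrality: permuting $y$ permutes $p(y)$, and adding a constant to all coordinates of $y$ leaves $p(y)$ unchanged.*
- *Substitutes: $p_j$ is nonincreasing in $y_i$ for $j\ne i$.*
- *Responsiveness: for some $p^-\in[0,1/n)$, all probabilities are at least $p^-$, and $p_1(a,0,\dots,0)\to p^+:=1-(n-1)p^-$ as $a\to\infty$.*

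We do not assume continuity. An agent who maximizes after adding i.i.d. noise to the total values, breaking ties uniformly, has $p^-=0$ and $p^+=1$. Gaussian noise gives *probit*. An *ε-greedy* agent selects uniformly with probability $\epsilon\in(0,1)$ and maximizes otherwise, so $p^-=\epsilon/n$. The *logit* rule with parameter $\beta\in(0,\infty)$ is

$$p_i(y)=\frac{e^{\beta y_i}}{\sum_j e^{\beta y_j}}.$$

We also count as logit the limit $\beta=\infty$, which is exact maximization with uniform tie-breaking.

Two consequences of the definition will be useful.

**(F1)** An action of highest total value has probability at least $1/n$. To see this, raise the others to its level.

**(F2)** For every $\eta>0$ there is $M>0$ with the following property. If all actions in a set $S$ trail the highest total value by at least $M$, then each has probability at most $p^-+\eta$, and the complement of $S$ has probability at least $p^+-\eta$. Indeed, choose $M$ with $p_1(M,0,\dots,0)\ge p^+-\eta$. The claim is immediate when $|S|=n-1$. Otherwise, lower all but one highest action until they trail by at least $M$, leaving $S$ alone. This only raises the probabilities in $S$.

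**The online model.** An *instance* consists of the sequences $(v_i^k)$ and a horizon $R$. A *policy* may be randomized and may use the instance and the past selections. An *online policy* knows only $p$, its budget, $R$, the past selections, and the past and current values. Showing it the values strengthens our lower bounds. Our upper bounds use OPT, which always offers $Be_g$ and observes nothing. They hold instance by instance, so they also apply to agents who learn from random rewards, by conditioning on each action's sequence of values.

**Problem 1 (Induce-Multi).** *For a given instance and budget, maximize the target's share $\mathbb E[X_g(R)]/R$.*

Every share lies in $[p^-,p^+]$. The *competitive ratio* of an online policy is the supremum, over instances, of the optimal share divided by its own. Paying nothing therefore has ratio at most $p^+/p^-$.

One policy *dominates* another if it makes $\Pr[X_g(t)\ge m]$ at least as large for all $t$ and $m$. A dominating policy has at least as large a share, and also induces the first selection at least as soon in distribution.

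[^1]: With two actions, OPT is optimal for every choice rule. Couple it with another policy so that, whenever their counts agree, it induces the target if the other policy does. Its count of target selections then never falls behind.

## 3. LOGIT AGENTS

The argument of [3] rests on a threshold below which a rival is never selected. A logit agent may select any action at any time, so there is no such threshold. We instead give each action a clock and view incentives as changing the speeds of the clocks. The argument also covers agents who are only approximately logit.

**Definition 2.** *A rule is $c$-close to logit, for $c\ge0$, if one of the following holds.*

*(a) For some $\beta\in(0,\infty)$, we have $p_j(y)\le e^{\beta(y_j-y_i+c)}p_i(y)$ for all $y,i,j$.*

*(b) We have $p_j(y)=0$ whenever $y_i>y_j+c$ for some $i$.*

*The distance $d(p)\in[0,\infty]$ is the infimum of such $c$.*

In case (a), the agent behaves like a logit agent who misperceives each total value by an amount in $[0,c]$. Case (b) corresponds to $\beta=\infty$. A rule is $0$-close exactly when it is logit, since neutrality forces uniform tie-breaking in case (b).

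**Lemma 1 (Clock Lemma).** *Let $p$ be $c$-close to logit, and let $B\ge0$. On every instance, OPT with budget $B'>B+2c$ dominates every policy with budget $B$. In case (a), $B'=B+2c$ suffices.*

**Proof.** Consider case (a), in which all probabilities are positive. Draw independent exponential variables $E_i^k$ with rates $e^{\beta v_i^k}$. Give action $i$ a clock that starts at zero and has marks at

$$S_i(k)=E_i^0+\dots+E_i^{k-1},\qquad k\ge1.$$

In a period with current values $v$ and incentives $\Delta$, run clock $i$ at speed $s_i=p_i(v+\Delta)e^{-\beta v_i}$. The period ends when some clock reaches its next mark, and that action is selected. By memorylessness, given the past, the times that the clocks need are independent exponentials with rates $p_i(v+\Delta)$. The selections therefore have the correct law under any policy.

Let $\theta=e^{-\beta(B+c)}$. Closeness gives

$$e^{\beta(\Delta_i-\Delta_g-c)}\le s_i/s_g\le e^{\beta(\Delta_i-\Delta_g+c)}.$$

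Thus each rival has $s_i\ge\theta s_g$ under any policy with budget $B$, and $s_i\le\theta s_g$ under OPT with budget $B'$. Run both policies on the same marks, and set

$$W_m=m+\sum_{i\ne g}\big|\{k\ge1:S_i(k)\le\theta S_g(m)\}\big|.$$

Under the first policy, each rival's clock reads at least $\theta S_g(m)$ at the $m$th selection of $g$. Almost surely, this selection occurs no earlier than period $W_m$. Under OPT, each rival's clock reads at most $\theta S_g(m)$ until that selection, so it occurs no later than period $W_m$. This proves dominance.

For case (b) we adapt the threshold argument of [3]. Let $T=\min_{k<m}v_g^k+B+c$ and $k_i=\min\{k:v_i^k\le T\}$, which may be infinite. With budget $B$, the target can be selected at the lowest of its first $m$ values only if every rival has value at most $T$. Hence $m$ selections take at least $m+\sum_{i\ne g}k_i$ periods. Under OPT, the target's total value exceeds $T+c$ until its $m$th selection. Until then, rival $i$ is selected at most $k_i$ times. □

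**Theorem 1.** *For a logit agent, OPT dominates every policy with the same budget, on every instance.*

**Proof.** For finite $\beta$, apply the clock lemma with $c=0$. For $\beta=\infty$, fix the instance and the competing policy. The probability of a finite sequence of selections is an expectation, over the policy's randomness, of a finite product of choice probabilities. These converge as $\beta\to\infty$, so dominance passes to the limit by bounded convergence. □

In particular, a principal who knows every reward that a softmax learner will ever receive can make no use of this information.

## 4. ALL OTHER AGENTS

To see what changes, consider an ε-greedy agent with two equally valued rivals far above the target. Incentives have no immediate effect on the target's probability, but they determine which rival gets most of the selections. Suppose that each action turns into a habit after some number of selections. An informed principal pays for the rival whose habit forms later, which may give the target time to form a habit first. An uninformed principal must guess. We show that every rule other than logit contains such a dilemma.

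### 4.1 Induce multiple times

Fix positive integer *quotas* $q_1,\dots,q_n$. The *race* ends when some action $i$ has been selected $q_i$ times. The target *wins by $L$* if at that point every rival is at least $L$ short of its quota. It *loses by $L$* if it is itself at least $L$ short. The first lemma says that a race can be made to decide the long run.

**Lemma 2 (Lock-in Lemma).** *For every $\delta>0$ there is an integer $L\ge1$ with the following property. Given a budget, quotas, and the values $v_i^k$ for $k<q_i$, the remaining values can be chosen so that, for all large $R$ and all policies within the budget:*

*(a) conditional on winning by $L$, the target's share is at least $p^+-\delta$;*

*(b) conditional on losing by $L$, it is at most $p^-+\delta$.*

Next we describe what a principal can do while the values are constant. When $p_g(y)>0$, define the *odds* of the rivals by $r_j(y)=p_j(y)/p_g(y)$. For $v\in\mathbb R^n$, let $P(v,B)$ be the closed convex hull of $\{p(v+\Delta):\Delta\in[0,B]^n\}$, and let

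$$Q(v,B)=\{(\pi_j/\pi_g)_{j\ne g}:\ \pi\in P(v,B),\ \pi_g>0\}.$$

A point of $Q$ lists attainable long-run numbers of rival selections per target selection. The set is convex, as a perspective image of a convex set. It is closed, since $\pi$ is a continuous function of its odds. Because OPT maximizes $p_g$,

$$\sum_{j\ne g}r_j\ \ge\ \frac1{p_g(v+Be_g)}-1=\sum_{j\ne g}r_j(v+Be_g)\qquad\text{for all }r\in Q(v,B).\tag{1}$$

We say that one vector is *below* another if it is no larger in any coordinate.

**Lemma 3 (Hidden Quota Lemma).** *Let $B\le B'$ and $r^1,\dots,r^m\in Q(v,B)$. Suppose that no point of $Q(v,B')$ is below two of these points. For every $\delta>0$, there are $m$ instances with a common horizon such that:*

*(a) on each, some policy with budget $B$ has share at least $p^+-\delta$;*

*(b) every online policy with budget $B'$ has average share at most $p^-+(p^+-p^-)/m+\delta$.*

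To find such points, we need a rival whose odds fall when the other rivals become more attractive. For a given rival $i$, let $y^{[s]}$ denote $y$ with every coordinate other than $i$ and $g$ lowered by $s$.

**Lemma 4 (Stability Lemma).** *If $p$ is not $4c$-close to logit, then there are a rival $i$ and a point $y$ with $p_g(y)>0$ such that*

$$r_i(y)<\lim_{s\to\infty}r_i(y^{[s]}+ce_g).$$

These three lemmas are proved in the appendix. Together they give the other half of the zero–one law.

**Theorem 2.** *Let $p$ be any choice rule other than logit, and let $B,\delta>0$. There is a finite set of instances with a common horizon such that, with budget $B$, some policy has share at least $p^+-\delta$ on each instance, while every online policy has average share at most $p^-+\delta$. Consequently, the best competitive ratio is exactly $p^+/p^-$, and is unbounded if $p^-=0$.*

**Proof.** Apply Lemma 4 with $c=0$. There must be an integer $k\ge0$ with

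$$r_i(y^{[kB]})<r_i(y^{[(k+1)B]}).$$

Set $v=y^{[(k+1)B]}-Be_g$ and $Q=Q(v,B)$. OPT produces the odds $r(y^{[(k+1)B]})$. Offering $B$ on every action except $i$ produces $r(y^{[kB]})$. By (1), a least element of $Q$ would have to equal the odds under OPT. These are not least in coordinate $i$, so $Q$ has no least element.

Every point of $Q$ has a minimal point below it, obtained by minimizing the coordinate sum over a compact set. Hence $Q$ has two distinct minimal points $a$ and $b$.

In fact it has infinitely many. Otherwise, a single minimal point would be below $(1-t)a+tb$ for a sequence of positive $t\to0$. That point would be below $a$, and hence equal to $a$. But then $a$ would be below $b$, contradicting the minimality of $b$.

No point of $Q$ is below two distinct minimal points. Apply Lemma 3 to $m\ge2/\delta$ of them, with $B'=B$ and error $\delta/2$. □

The hard agents are simple. Their values stay constant until a habit starts to form, and the principal knows everything except the number of selections that starts each habit.

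### 4.2 Extra budget

Theorem 2 treats a small departure from logit in the same way as a large one. We can distinguish them by giving the uninformed principal more money.

**Problem 2.** *Call a surcharge $c\ge0$ sufficient if, for every $B>0$, some online policy with budget $B+c$ has at least the share of every policy with budget $B$, on every instance. Find the infimum $\kappa(p)$ of the sufficient surcharges.*

**Theorem 3.** *For every choice rule, $d(p)/4\le\kappa(p)\le2d(p)$. The upper bound is achieved using OPT.*

**Proof.** The upper bound follows from the clock lemma. For the lower bound, fix $c<d(p)/4$. By Lemma 3 with $m=2$, it suffices to find two points of some $Q(v,B)$ such that no point of $Q(v,B+c)$ is below both.

Suppose first that $p^-=0$. Take $y$ and $i$ from Lemma 4, and set $v=y^{[B]}-Be_g$. Both $r(y)$ and $r(y^{[B]})$ belong to $Q(v,B)$. A point below both has coordinate sum at most

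$$r_i(y)+\sum_{j\ne i,g}r_j(y^{[B]}).$$

This tends to $r_i(y)$ as $B\to\infty$, by (F2) and because $p_g(y^{[B]})\ge p_g(y)>0$. By (1), every point of $Q(v,B+c)$ has coordinate sum at least $r_i(y^{[B]}+ce_g)$, which has a strictly larger limit. Any large $B$ therefore works.

Now suppose that $p^->0$. For small $\eta$, take $M$ from (F2). Let $B=M$, give each rival value $0$, and give the target value $-2M-c$. The target trails by at least $M$ even with incentive $B+c$. Every point of $Q(v,B+c)$ thus has coordinate sum at least $1/(p^-+\eta)-1$.

Offering $B$ on one rival alone makes the odds of every other rival at most $1+\eta/p^-$. Doing this for two different rivals gives two points of $Q(v,B)$. A point below both has sum at most $(n-1)(1+\eta/p^-)$. Since $1/p^--1>n-1$, any small $\eta$ works. □

For noise supported on an interval of length $w$, we have $d(p)\le w$. For exponential noise with mean one, writing $w_j=e^{y_j-\max_k y_k}$ gives

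$$p_i(y)=w_i\int_0^1\prod_{j\ne i}(1-uw_j)\,du\in[w_i/n,\ w_i],$$

so $d(p)\le\ln n$. In both cases a fixed surcharge replaces all knowledge of the agent, whatever the budget and horizon. No finite surcharge does so for ε-greedy choice, whose log-odds are bounded, or for probit, whose log-odds grow quadratically.

### 4.3 Subsidies that backfire

One might still expect a subsidy to be better than nothing. At any given values, it makes the target at least as likely and every rival at most as likely. However, it may slow the rivals unequally, and this changes which of their values later compete with one another.

**Theorem 4.** *Let $p$ be a differentiable, everywhere positive choice rule other than logit. There is $B_0>0$ such that, for all $B\in(0,B_0)$ and $\delta>0$, there is an instance on which paying nothing gives share at least $p^+-\delta$ and OPT with budget $B$ gives share at most $p^-+\delta$.*

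For a probit agent, then, a permanent discount can reduce the target's share from over 99% to under 1%. Some restriction on $B$ is needed in general, since by the clock lemma a subsidy larger than $2d(p)$ never backfires.

The proof follows a small displacement of the counts through a sequence of value updates. A *path* is a sequence $y^0,\dots,y^m\in\mathbb R^n$ with labels $i_1,\dots,i_m$, where $y^k$ and $y^{k-1}$ agree outside coordinate $i_k$. Before update $k$, the counts drift in direction $p(y^{k-1})$. The update occurs at a fixed count of action $i_k$. A displacement $u$ therefore appears at that update as

$$\Pi_ku=u-\frac{u_{i_k}}{p_{i_k}(y^{k-1})}\,p(y^{k-1}).\tag{2}$$

We call $T=\Pi_m\cdots\Pi_1$ the *transport* along the path. The next lemma, proved in the appendix, says that a suitable path turns any nontrivial displacement to a rival's advantage.

**Lemma 5 (Reversal Lemma).** *Let $p$ be continuous, everywhere positive, and not logit. For every $y^0$ and every $u$ that is not a multiple of $p(y^0)$, there are a path from $y^0$ to $0$ and a rival $j$ with $(Tu)_j>(Tu)_g$.*

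**Proof of Theorem 4.** Write $\partial_g$ for the derivative in $y_g$. By responsiveness, there is $y^0$ with $u=\partial_gp(y^0)\ne0$. The coordinates of $u$ sum to zero, so it is not a multiple of $p(y^0)$. Take a path and a rival $j$ from Lemma 5. Set $i_{m+1}=g$ and define $\Pi_{m+1}$ by (2). Since $p(y^m)=p(0)$ is uniform,

$$(\Pi_{m+1}Tu)_j=(Tu)_j-(Tu)_g>0.\tag{3}$$

We first construct deterministic trajectories. Choose durations $t_0(0)=1$ and $t_1(0)=\dots=t_m(0)=\eta>0$. For a subsidy $b$, let $x^0(b)=0$ and

$$x^k(b)=x^{k-1}(b)+t_{k-1}(b)\,p(y^{k-1}+be_g),\qquad k=1,\dots,m+1,$$

where for $b\ne0$ the duration $t_{k-1}(b)$ is determined by $x^k_{i_k}(b)=x^k_{i_k}(0)$. These quantities are differentiable in $b$. For small $b$ all durations are positive, so the polygonal curve through the points $x^k(b)$ increases strictly in every coordinate.

Let $w^k$ be the derivative of $x^k$ at $b=0$. Differentiating the recursion and using $w^k_{i_k}=0$ gives

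$$w^k=\Pi_k\big(w^{k-1}+t_{k-1}(0)\,\partial_gp(y^{k-1})\big).$$

Hence $w^{m+1}=\Pi_{m+1}Tu+O(\eta)$. By (3), we can fix $\eta$ so that $w_j^{m+1}>0$. There is then $B_0>0$ such that, for $0<B<B_0$, all durations are positive and

$$x_g^{m+1}(B)=x_g^{m+1}(0),\qquad x_j^{m+1}(B)>x_j^{m+1}(0).$$

Fix such a $B$. Let $a_g=x_g^{m+1}(0)$, and choose $a_j$ strictly between $x_j^{m+1}(0)$ and $x_j^{m+1}(B)$. For every other action $i$, choose $a_i$ larger than both $x_i^{m+1}(0)$ and $x_i^{m+1}(B)$.

We now build the instance at a large scale $N$. The initial values are $y^0$. For $k=1,\dots,m$, action $i_k$ takes the value $y^k_{i_k}$ when its count reaches $\lceil Nx^k_{i_k}(0)\rceil$. Under a constant subsidy $b\in\{0,B\}$, selections are i.i.d. between updates. At $x^k(b)$, the counts that trigger later updates are still strictly ahead. We can therefore apply the law of large numbers to one segment at a time. With probability $1-o(1)$, the updates occur in order, and the counts divided by $N$ stay within $o(1)$ of the polygonal curve for $b$ until its endpoint.

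Take quotas $q_i=\lceil Na_i\rceil$, and replace the values from the quotas onward using Lemma 2 with error $\delta/2$. This does not affect the race. The following statements hold with probability $1-o(1)$. Without the subsidy, the target reaches its quota while every rival is $\Omega(N)$ short. With the subsidy, the race ends while the target is $\Omega(N)$ short, because the curve reaches $a_j$ before $a_g$. The margin $L$ does not depend on $N$, so the theorem follows for large $N$ and $R$. □

### 4.4 Case study: an ε-greedy agent

Theorem 4 does not cover ε-greedy choice, which is discontinuous, but the same mechanism can be seen there by hand. Take two rivals $a$ and $b$, any $B>0$, and $\epsilon=3/4$. The best action has probability $1/2$, and the others have probability $1/4$ each. We measure counts in units of a large number $N$.

The target's value is $0$. Rival $a$ starts at $B/2$, rises to $3B$ at count 3, and rises to $5B$ at count 10. Rival $b$ starts at $-B$, rises to $2B$ at count 1, and rises to $4B$ at count 6. The quotas of $(g,a,b)$ are $(10,19,14)$. By the law of large numbers, the counts $(X_g,X_a,X_b)/N$ evolve as follows as $N\to\infty$.

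| Event | No incentives | OPT |
|---|---|---|
| $b$ rises to $2B$ | (1, 2, 1) | (2, 1, 1) |
| $a$ rises to $3B$ | (2, 3, 3) | (4, 3, 5) |
| $b$ rises to $4B$ | (5, 9, 6) | (5, 5, 6) |
| $a$ rises to $5B$ | (6, 10, 8) | not reached |
| The race ends | (**10**, 18, 12) | (9, 9, **14**) |

Completing the instance with the lock-in lemma gives the following.

**Fact 1.** *For this agent and every $B>0$, OPT can reduce the target's share from arbitrarily near its maximum of $1/2$ to arbitrarily near its minimum of $1/4$.*

During the race, the subsidy affects choices only in the first phase. There it helps the target, but it also gives $b$ a head start over $a$. Each change of lead between the rivals doubles that head start, until it outweighs the target's gain.

## 5. DISCUSSION

| | Logit, including exact maximization | Every other rule |
|---|---|---|
| Best competitive ratio | 1, by OPT (Thm 1) | The trivial ratio $p^+/p^-$ (Thm 2) |
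| Extra budget needed | None (Thm 1) | Between $d(p)/4$ and $2d(p)$ (Thm 3) |
| Can a subsidy backfire? | No (Thm 1) | Yes, for smooth positive rules (Thm 4) |

**Table 1: Results for a per-period budget and at least three actions.**

Table 1 collects our results. They locate the reason why knowledge was of no use in [3]. Under logit choice, the odds between the target and a rival do not depend on any third action, so each rival runs a separate race against the target. Under every other rule these races interact, and the principal needs to know which one matters.

This has a consequence for modeling. In our setting, an analyst who assumes logit choice has already assumed that subsidies never backfire and that paying for a competitor never helps. No estimate of the learning process can change either conclusion.

Our negative results are worst-case statements about value sequences. We do not know how large the effects are for agents who average i.i.d. rewards. It also remains to close the factor of eight in Theorem 3, to decide whether Theorem 4 holds without differentiability and positivity, and to classify rules that are not neutral, such as nested logit. Finally, we have considered only per-period budgets. For a budget shared across periods, the competitive ratio is unbounded already under exact maximization [3].

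## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 2

Choose $\eta\in(0,\delta/3)$ with $p^-+\eta<p^+-\eta$, and let $\rho=(p^-+\eta)/(p^+-\eta)$. Choose $L\ge1$ with $n\rho^L\le\delta/3$, and take $M$ from (F2). Let $B$ be the budget and $V$ the largest of the given values. Set

$$v_i^k=V+(M+B)(k-q_i+1)\qquad\text{for }k\ge q_i.$$

Call $X_i-q_i$ the *excess* of $i$, and call the actions of largest excess *leaders*. Once the race has ended, the largest excess is nonnegative. Every non-leader then trails the highest total value by at least $M$, whatever the incentives. By (F2), each non-leader has probability at most $p^-+\eta$, and the leaders together have probability at least $p^+-\eta$.

Suppose that an integer process $Z$ rises by one with conditional probability $a\ge p^+-\eta$, falls by one with conditional probability $b\le p^-+\eta$, and otherwise stays fixed. Then $\rho^Z$ is a supermartingale, since

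$$a(\rho-1)+b(\rho^{-1}-1)=(1-\rho)(b/\rho-a)\le0.$$

If $Z$ starts at $L$ or above, it therefore reaches zero with probability at most $\rho^L$.

If the target loses by $L$, apply this to the largest excess minus the target's excess, stopped at zero. In every later period, the target is selected with probability at most $p^-+\eta+\rho^L$.

If the target wins by $L$, apply it to the target's excess minus that of each rival, stopping when any of these differences reaches zero. With probability at least $1-n\rho^L$, the target remains the only leader forever. In every later period, it is selected with probability at least $p^+-\eta-n\rho^L$.

The race lasts at most $\sum_iq_i$ periods, so both claims hold for $R\ge3\sum_iq_i/\delta$. □

### A.2 Proof of Lemma 3

There is $\gamma>0$ such that no point of $Q(v,B')$ is below $r^k+3\gamma\mathbf1$ for two different $k$. Otherwise, letting $\gamma\to0$ and passing to a convergent subsequence would contradict the hypothesis, since $Q(v,B')$ is closed and nonnegative.

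Take $L$ from Lemma 2 with error $\delta/2$, and let $N$ be large. Instance $k$ has quotas

$$q_g^k=N,\qquad q_j^k=\lceil(r_j^k+2\gamma)N\rceil\quad(j\ne g).$$

Each action $i$ has value $v_i$ before its quota. The remaining values come from Lemma 2 with budget $B'$. All races end within $CN$ periods, for a constant $C$. Choose a common horizon $R\ge2CN/\delta$ that is large enough for Lemma 2 on every instance.

Consider part (a). Some finite mixture of incentives in $[0,B]^n$ gives a choice distribution whose odds are below $r^k+\gamma\mathbf1$. Draw from this mixture independently in each period. By the law of large numbers, the target wins by $L$ with probability $1-o(1)$, and Lemma 2 gives (a).

Now consider part (b). Run the online policy, with horizon $R$, on the instance whose values equal $v$ forever. Until race $k$ ends, this run has the same law as a run on instance $k$. We may thus determine the outcomes of all $m$ races from one run. Each coordinate of

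$$X(t)-\sum_{s\le t}p(v+\Delta(s))$$

is a martingale with increments bounded by one. By Doob's maximal inequality, all coordinates are at most $N^{2/3}$ in absolute value for all $t\le CN$, except with probability at most $nCN^{-1/3}$. This bound holds for every policy. Assume that this event occurs.

Let $\tau$ be the first time that $X_g=N-L$. If the target does not lose race $k$ by $L$, then $\tau\le CN$ and $X_j(\tau)\le q_j^k$ for every rival $j$. The average $\pi=\tau^{-1}\sum_{s\le\tau}p(v+\Delta(s))$ lies in $P(v,B')$, and for large $N$ it satisfies

$$\frac{\pi_j}{\pi_g}\le\frac{q_j^k+N^{2/3}}{N-L-N^{2/3}}\le r_j^k+3\gamma.$$

Since $\pi$ does not depend on $k$, this can happen for at most one $k$.

Averaged over the instances, the target therefore loses by $L$ with probability at least $1-1/m-o(1)$. In that case its conditional share is at most $p^-+\delta/2$. Otherwise it is at most $p^++CN/R\le p^++\delta/2$. This gives (b) for large $N$. □

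### A.3 Proof of Lemma 4

Let $\phi(a)=\lim_{z\to-\infty}p_1(a,0,z,\dots,z)$. By the substitutes property, the limit exists and is nondecreasing in $a$. It is unchanged if the last $n-2$ coordinates tend to $-\infty$ at different rates. By (F1), $\phi(a)\ge1/n$ for $a\ge0$. Thus

$$\Lambda(a)=\ln\frac{\phi(a)}{\phi(-a)}\in[-\infty,\infty]$$

is well defined, odd, and nondecreasing. By (F2), it is positive for large $a$.

When $p_g(y)>0$, the limit in the lemma equals $\exp\Lambda(y_i-y_g-c)$. Suppose that no $y$ and $i$ satisfy the conclusion. By neutrality, for all distinct actions $i,j$, all $y$, and all real $s$,

$$\Lambda(y_i-y_j-c)\ge s\quad\Longrightarrow\quad p_i(y)\ge e^sp_j(y).\tag{4}$$

(The implication is trivial when $p_j(y)=0$.) We show that $p$ is then $4c$-close to logit.

First, for real $s$ and $t$,

$$\Lambda(a)\ge s\ \text{ and }\ \Lambda(b)\ge t\quad\Longrightarrow\quad\Lambda(a+b+3c)\ge s+t.\tag{5}$$

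If not, there is a real $u>-s-t$ with $\Lambda(-a-b-3c)\ge u$. Choose $y$ with $y_1-y_2=a+c$ and $y_2-y_3=b+c$, and with all other coordinates lower than these three. Then (4) gives $p_1\ge e^sp_2$, $p_2\ge e^tp_3$, and $p_3\ge e^up_1$. Since $s+t+u>0$, all three probabilities vanish, contradicting (F1).

By (5) and oddness, $\Lambda$ is unbounded in both directions. Hence

$$G(s)=\inf\{a:\Lambda(a)\ge s\}$$

is finite and nondecreasing on $\mathbb R$. From (5) we get $G(s+t)\le G(s)+G(t)+3c$.

For the reverse inequality, let $a<G(s)$ and $b<G(t)$. Then $\Lambda(-a)>-s$ and $\Lambda(-b)>-t$. Applying (5) with slightly larger real bounds gives $\Lambda(-a-b+3c)>-s-t$. Thus $\Lambda(a+b-3c)<s+t$, and so $G(s+t)\ge a+b-3c$. We conclude that

$$|G(s+t)-G(s)-G(t)|\le3c\qquad\text{for all }s,t.$$

Hyers' theorem [7] states that a real function satisfying this inequality is within $3c$ of an additive function. Since $G$ is monotone, that additive function is bounded on an interval, and is therefore linear. Hence $|G(s)-\tau s|\le3c$ for some $\tau\ge0$. By (4),

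$$y_i-y_j>\tau s+4c\quad\Longrightarrow\quad p_i(y)\ge e^sp_j(y).$$

If $\tau>0$, letting $s$ increase to $(y_i-y_j-4c)/\tau$ gives case (a) of Definition 2 with $\beta=1/\tau$. If $\tau=0$, letting $s\to\infty$ gives case (b). In both cases $p$ is $4c$-close to logit. □

### A.4 Proof of Lemma 5

**Closed paths form a Lie group.** Let $V_y=\mathbb R^n/\mathbb Rp(y)$. Since $p$ is positive, every class has exactly one representative whose $i$th coordinate is zero. For a step from $y$ to $y'$ with label $i$, the map (2) induces the isomorphism $V_y\to V_{y'}$ that preserves this representative. The reverse step induces its inverse. The transports along closed paths at $0$ therefore form a group $H$ of linear maps of $V_0$.

Identify $V_0$ with the vectors whose coordinates sum to zero. Its linear maps are then the $n\times n$ matrices with zero row and column sums.

Multiplying all points of a closed path by $s\in[0,1]$, and keeping the labels, deforms its transport continuously to the identity. So $H$ is arcwise connected. Yamabe's theorem [15] states that an arcwise connected subgroup of a Lie group is a connected Lie subgroup. In particular,

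$$\mathfrak h=\{A:e^{tA}\in H\text{ for all real }t\}$$

is a vector space closed under commutators, and its exponentials generate $H$. By neutrality, $H$ and $\mathfrak h$ are invariant under conjugation by permutations of the actions. We proceed by case analysis.

**Case 1: some $A\in\mathfrak h$ is not symmetric.** Let $D=A-A^{\mathsf T}$. There are distinct actions $a,b,c$ with $D_{ab}+D_{bc}+D_{ca}\ne0$. Otherwise this sum would vanish for all triples, and summing over $c$ would give $nD_{ab}=0$ for all $a,b$.

Summing over the six permutations $\sigma$ of $\{a,b,c\}$ gives

$$\sum_\sigma\operatorname{sgn}(\sigma)\,\sigma A\sigma^{-1}=(D_{ab}+D_{bc}+D_{ca})\,J.$$

Here $J$ has entries $1$ at $(a,b),(b,c),(c,a)$, entries $-1$ at the transposed positions, and zeros elsewhere. The other entries of the sum cancel because some transposition fixes both of their indices.

Thus $J\in\mathfrak h$. The maps $e^{tJ}$ rotate the plane of sum-zero vectors supported on $\{a,b,c\}$ and fix its orthogonal complement. They include the cyclic permutations of these three coordinates. By conjugation, $H$ contains every 3-cycle.

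Transport $u$ to $0$ along any path. The result is nonzero in $V_0$, so its coordinates are not all equal. If necessary, append a closed path whose transport is a 3-cycle that moves a smallest coordinate to position $g$. This proves the lemma in this case.

**Case 2: every element of $\mathfrak h$ is symmetric.** We show that $p$ must be logit, so that this case cannot occur.

A commutator in $\mathfrak h$ is both symmetric and antisymmetric, and hence zero. The elements of $\mathfrak h$ thus have a common orthonormal eigenbasis, and so do those of $H$. In particular, $H$ preserves some nonzero linear functional on $V_0$ up to scale.

Transport this functional to $V_y$. Up to scale, the result does not depend on the path. Represent it by a nonzero vector $\lambda(y)$ with

$$\lambda(y)\cdot p(y)=0.\tag{6}$$

A step with label $i$ preserves all coordinates of a functional other than the $i$th. This gives the following property.

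**(P)** If $y$ and $y'$ agree on a set of coordinates, then $\lambda(y)$ and $\lambda(y')$ agree on that set up to a nonzero factor.

In particular, whether $\lambda_j(y)=0$ depends only on $y_j$. Let $S$ be the set of $j$ for which $\lambda_j$ is not identically zero. By (6) and positivity, every $\lambda(y)$ has at least two nonzero coordinates.

We claim that, for some distinct $j$ and $k$, the ratio $p_j/p_k$ depends only on $(y_j,y_k)$. If $S=\{j,k\}$, then $p_j/p_k=-\lambda_k/\lambda_j$, and the claim follows from (P).

Suppose instead that $|S|\ge3$. Choose $y^*$ such that $\lambda^*=\lambda(y^*)$ is nonzero on all of $S$. For each action $j$ and real $z$, replace $y_j^*$ by $z$, scale the resulting $\lambda$ to agree with $\lambda^*$ outside coordinate $j$, and call its $j$th coordinate $\psi_j(z)$. Then $\psi_j(y_j)=0$ exactly when $\lambda_j(y)=0$.

Now let $\lambda_j(y)$ and $\lambda_k(y)$ be nonzero. Pick $l\in S\setminus\{j,k\}$, and obtain $y'$ from $y$ by replacing $y_l$ with $y_l^*$. By (P),

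$$\frac{\lambda_j(y)}{\lambda_k(y)}=\frac{\lambda_j(y')/\lambda_l(y')}{\lambda_k(y')/\lambda_l(y')}=\frac{\psi_j(y_j)/\lambda_l^*}{\psi_k(y_k)/\lambda_l^*}=\frac{\psi_j(y_j)}{\psi_k(y_k)}.$$

Equation (6) therefore becomes

$$\sum_j\psi_j(y_j)\,p_j(y)=0\qquad\text{for all }y.\tag{7}$$

The functions $\psi_j$ are not all the same, since otherwise (7) at constant vectors $y$ would make them all zero. Choose $j$ and $k$ such that $f=\psi_j-\psi_k$ is not identically zero. Apply (7) with coordinates $j$ and $k$ of $y$ exchanged, and subtract the result from (7). By neutrality,

$$f(y_j)\,p_j(y)=f(y_k)\,p_k(y).$$

Since $p$ is positive, $f$ vanishes nowhere, and $p_j/p_k=f(y_k)/f(y_j)$. This proves the claim.

By neutrality, the claim holds for every pair of actions. Hence $r_i(y^{[s]})$ is constant in $s$ for every rival $i$ and every $y$. Lemma 4 with $c=0$ now shows that $p$ is logit, contrary to assumption. □
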